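# Consistent Query Answering under Keys and Inclusion Dependencies: Tight Bounds and Decidability Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data collected from independent sources often violate the keys and inclusion dependencies (INDs) of the schema under which they are queried. Consistent query answering (CQA) then returns the answers that hold in every repair. Manna, Ricca and Terracina showed that, for keys and safe foreign superkeys, CQA is in $\Pi_2^p$ in data complexity under the loosely-sound and loosely-exact semantics. We work in their setting, with one key per relation and unions of conjunctive queries without comparisons, and lower this bound to coNP, which is optimal. The new bound holds for a larger class of schemas, which also contains all schemas of keys and (possibly cyclic) foreign keys. We then classify every class of INDs defined by conjunctions and disjunctions of the conditions *safe*, *foreign superkey*, *foreign subkey* and *non-key-conflicting*. For each such class and both semantics, CQA is either coNP-complete or undecidable. In particular, loosely-exact CQA under keys and non-key-conflicting INDs, which has been reported to be $\Pi_2^p$-complete, is undecidable for a fixed schema and query, whether or not infinite repairs are allowed.

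## 1 Introduction

A database assembled from several sources may contain two tuples with the same key, or a reference to a tuple that does not exist. Consistent query answering (Arenas et al. 1999) deals with such a database by considering all of its repairs and keeping the answers on which they agree. When INDs are present, it is natural to let repairs insert tuples. The *loosely-sound* semantics minimizes only the deletions, while the *loosely-exact* semantics minimizes the symmetric difference with the given data.

Under keys and arbitrary INDs both semantics lead to undecidability, so the INDs have to be restricted. Calì et al. (2003) proposed the *non-key-conflicting* (NKC) INDs. Manna et al. (2013) proposed the incomparable class of *safe foreign superkeys* (SFSKs), and proved a $\Pi_2^p$ upper bound for it under both semantics. The general results of ten Cate et al. (2012) on weakly acyclic dependencies give the same bound for symmetric-difference repairs. This leaves open the exact complexity of the class, and how far it can be enlarged.

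This paper addresses both questions. Throughout, each relation has one key, complexity means data complexity, and queries are unions of conjunctive queries, without comparisons unless stated otherwise. The contributions are the following.

- CQA under keys and SFSKs is coNP-complete under both semantics. Over the integers or the rationals, this remains true for queries with comparisons.
- The coNP bound holds for all *well-anchored* schemas. These include the schemas with SFSKs only, those with foreign keys only, and others that are neither NKC nor weakly acyclic. For them it makes no difference whether repairs must be finite.
- Under the loosely-sound semantics with possibly infinite repairs, the bound extends to the *anchored* schemas, which include both the SFSK and the NKC schemas.
- Adding a single foreign key to a set of SFSKs can make CQA undecidable. Moreover, loosely-exact CQA is undecidable for safe NKC INDs, contrary to the $\Pi_2^p$-completeness recorded for NKC INDs in Manna et al. (2013, Table 1).
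- Together, these results classify all classes of INDs built from the four conditions named in the abstract.

Section 2 fixes the framework and summarizes the results. Section 3 proves the upper bounds. Section 4 proves undecidability and derives the classification. Section 5 discusses related work.

## 2 Framework

Values come from a countably infinite domain $\Gamma$. A *schema* $\mathcal G$ consists of finitely many relation names and INDs. Each relation $r$ has a finite set of positions and a subset $key(r)$ of them. Its *key dependency* (KD) forbids two distinct $r$-facts that agree on $key(r)$. An IND has the form $r[X]\subseteq s[Y]$, where $X$ and $Y$ are duplicate-free lists of positions of the same length. We say that it *leaves* $r$ and *enters* $s$.

A *database* is a possibly infinite set $B$ of facts, and $dom(B)$ is the set of its values. It is *consistent* if it satisfies all KDs and INDs. The answer to a query $q$ on $B$ is denoted by $q(B)$, and $\ominus$ denotes symmetric difference.

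A *partial fact* is a relation name with values at some of its positions. For an IND $d: r[X]\subseteq s[Y]$ and an $r$-fact $f$, the *demand* $d(f)$ is the partial $s$-fact with the values $f[X]$ at the positions $Y$. A *witness* of a partial fact is a fact extending it. Thus a database satisfies the INDs iff it contains a witness of every demand of each of its facts.

Two partial facts of the same relation are *key-equal* if both are defined on the whole key and agree there. They *clash* if they are key-equal and differ at a position where both are defined.

### 2.1 Consistent query answering under the loose semantics

The input $D$ is always a finite database. The following notions are those used by Manna et al. (2013).

**Definition 1.** A consistent database $B$ is

- a *loosely-sound repair* of $D$ if no consistent $B'$ satisfies $B'\cap D\supsetneq B\cap D$;
- a *loosely-exact repair* of $D$ if no consistent $B'$ satisfies $B'\ominus D\subsetneq B\ominus D$.

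For a fixed schema, query $q$ and semantics, *CQA* is the following problem: given $D$ and a tuple $t$ over $dom(D)$, decide whether $t$ is a *consistent answer*, that is, whether $t\in q(B)$ for every repair $B$. ∎

We call this the *unrestricted setting*. In the *finite setting*, also common in the literature, $B$ and $B'$ range over finite databases only. We will often use the equivalence

$$B'\ominus D\subseteq B\ominus D\iff B\cap D\subseteq B'\subseteq B\cup D. \tag{1}$$

It shows that a finite database is a loosely-exact repair in one setting iff it is one in the other.

CQA is *coNP-complete* for a class of schemas if it is in coNP for every schema in the class and every query, and coNP-hard for some such pair. It is *undecidable* for the class if it is undecidable for some such pair. CQA is coNP-hard with KDs alone (Calì et al. 2003; Chomicki and Marcinkowski 2005), and without INDs both semantics and both settings give the same answers. Hence only membership in coNP will need proof.

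### 2.2 Restricted classes of inclusion dependencies

**Definition 2.** An IND $r[X]\subseteq s[Y]$ is

- *safe* if $X\subseteq key(r)$;
- a *foreign key* (FK) if $Y=key(s)$;
- a *foreign superkey* (FSK) if $Y\supseteq key(s)$, and an SFSK if it is also safe;
- a *foreign subkey* (FBK) if $Y\subseteq key(s)$;
- *key-conflicting* if $Y\supsetneq key(s)$, and NKC otherwise.

An *elementary class* is a class of INDs defined from the conditions safe, FSK, FBK and NKC by conjunction and disjunction. ∎

For instance, FK and SFSK are elementary. Our upper bounds use a condition on the schema as a whole. It is based on the complement of the *affected* positions of Calì et al. (2013).

**Definition 3.** The set of *rigid* positions is the largest set $R$ of pairs (relation, position) with the following property. For every IND $r[X_1,\dots,X_n]\subseteq s[Y_1,\dots,Y_n]$ and every $(s,j)\in R$, there is an $i$ with $j=Y_i$ and $(r,X_i)\in R$.

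A schema is *anchored* if every position on the left-hand side of a key-conflicting IND is rigid. It is *well-anchored* if, in addition, every IND is an FBK or is key-conflicting. ∎

The largest set exists because the property is preserved by unions.

**Proposition 1.** Schemas with SFSKs only, and schemas with FBKs only, are well-anchored. Schemas with NKC INDs only are anchored.

*Proof.* With SFSKs only, the set of all key positions has the property of Definition 3, and it contains every left-hand side. Moreover, each FSK is an FK or is key-conflicting. In the other two cases there is no key-conflicting IND. ∎

**Example 1.** Consider $emp(code,name,boss)$ with key $code$, and $badge(id,code,name)$ with key $id$. Let the INDs be

$$emp[boss]\subseteq emp[code],\qquad badge[code,name]\subseteq emp[code,name].$$

No IND enters $badge$, so its positions are rigid and the schema is well-anchored. Neither IND is safe, the first is not weakly acyclic, and the second is not NKC. ∎

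Table 1 summarizes the results. Section 5 indicates which loosely-sound entries were already known.

**Table 1.** Data complexity of CQA in the presence of KDs.

| INDs or schemas | loosely-sound, unrestricted | loosely-sound, finite | loosely-exact, either setting | loosely-exact, as listed by Manna et al. |
|---|---|---|---|---|
| SFSK | coNP-c | coNP-c | coNP-c | in $\Pi_2^p$ |
| FK; FBK | coNP-c | coNP-c | coNP-c | in $\Pi_2^p$ (as NKC) |
| well-anchored | coNP-c | coNP-c | coNP-c | – |
| NKC | coNP-c | undecidable | undecidable | $\Pi_2^p$-c |
| anchored | coNP-c | undecidable | undecidable | – |
| SFSK and one FK | undecidable | undecidable | undecidable | – |
| SFSK and one safe FBK | undecidable | undecidable | undecidable | – |

## 3 Loosely-sound and loosely-exact semantics under anchored schemas

In this section $\mathcal G$ is a fixed anchored schema, $q$ is a fixed query, $D$ is the input database, and $t$ is a tuple over $dom(D)$.

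Repairs may be infinite, as in Example 1, so they cannot be guessed. We guess only the set $S$ of retained facts. We then show that one can test in polynomial time whether $S$ extends to a repair in which $t$ is not an answer.

The *chase* of a finite database repeatedly picks, in a fair order, a demand that has no witness, and adds a witness whose remaining positions hold distinct fresh values. We always take fresh values outside $dom(D)$. Two known results on INDs alone are used.

**Fact A** (Johnson and Klug 1984; Calì et al. 2003). For fixed INDs and a fixed query, one can decide in polynomial time whether a given tuple of non-fresh values is an answer on the chase of a given finite database.

**Fact B** (Rosati 2011; see also Bárány et al. 2014). Let $F$ be a finite database and $\varphi$ a Boolean union of conjunctive queries. If some superset of $F$ satisfies a given finite set of INDs and falsifies $\varphi$, then some finite superset of $F$ does.

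Constants are allowed in $\varphi$, since each can be marked by a new unary relation.

### 3.1 Coherent sets and their completions

Let $\rho(f)$ be the restriction of a (partial) fact $f$ to the rigid positions. By Definition 3, a demand $d(f)$ is defined at all rigid positions of its relation, and its values there depend only on $\rho(f)$. So there is a map $\hat d$ such that

$$\rho(g)=\hat d(\rho(f))\quad\text{for every witness } g \text{ of } d(f). \tag{2}$$

If $d$ is key-conflicting, the whole demand $d(f)$ depends only on $p=\rho(f)$, because $\mathcal G$ is anchored. We then also write it as $d(p)$.

**Definition 4.** For a finite database $S$, let $cl(S)$ be the closure of $\{\rho(f): f\in S\}$ under the maps $\hat d$. Let

$$W(S)=\{d(p): p\in cl(S),\ d \text{ a key-conflicting IND leaving the relation of } p\}.$$

The set $S$ is *coherent* if no two members of $S\cup W(S)$ clash. ∎

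Each member of $cl(S)$ uses only values of a single fact of $S$. Hence $|cl(S)|=O(|S|)$, and coherence can be tested in polynomial time. Subsets of coherent sets are coherent.

**Lemma 1.** Let $M$ satisfy the INDs, and let $S\subseteq M$ be finite.

1. Every member of $W(S)$ has a witness in $M$. If $M$ is consistent, then $S$ is coherent.
2. Let $\mathcal G$ be well-anchored. Suppose that $S\subseteq K\subseteq M$, where $K$ satisfies the KDs and contains a witness of every member of $W(S)$. Then there is a consistent $B$ with $S\subseteq B\subseteq M$.

*Proof.* (1) By induction using (2), every member of $cl(S)$ equals $\rho(f)$ for some $f\in M$. So every member of $W(S)$ is a demand of a fact of $M$, and has a witness in $M$. Two clashing members of $S\cup W(S)$ would have distinct key-equal witnesses in $M$.

(2) Extend $K$ to a set $M'\subseteq M$ with exactly one fact from each class of key-equal facts of $M$. Put

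$$B=\{g\in M':\rho(g)\in cl(S)\}.$$

Then $B$ contains $S$ and satisfies the KDs. Consider a demand $d(g)$ with $g\in B$. If $d$ is key-conflicting, then $d(g)\in W(S)$, so it has a witness in $K$. Otherwise $d$ is an FBK. Then $d(g)$ has a witness in $M$, and the key-equal fact of $M'$ is also a witness, because $d(g)$ is defined only at key positions. In both cases there is a witness in $M'$, and by (2) it lies in $B$. ∎

**Definition 5.** Let $S\subseteq D$ be coherent. Partition $S\cup W(S)$ into classes of key-equal members. Merge each class into one partial fact, and fill all undefined positions with distinct fresh values. Call the resulting database $S^+$, and let $U(S)$ be its chase. ∎

The database $S^+$ is computable in polynomial time. It contains $S$, satisfies the KDs, and contains a witness of every member of $W(S)$. Moreover, $\rho(g)\in cl(S)$ for every $g\in S^+$.

**Lemma 2.** Let $S\subseteq D$ be coherent, and let $\varphi$ be a Boolean union of conjunctive queries with constants from $dom(D)$.

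1. $U(S)$ is consistent.
2. If $\varphi$ holds in $U(S)$, then it holds in every consistent $B\supseteq S$.
3. If $\mathcal G$ is well-anchored, then $S$ has a finite consistent superset. If moreover $\varphi$ fails in $U(S)$, this superset can be chosen to falsify $\varphi$.

*Proof.* (1) By (2), every fact $g$ produced by the chase has $\rho(g)\in cl(S)$. Its key-conflicting demands therefore belong to $W(S)$ and already have witnesses in $S^+$. So each chase step applies an NKC IND $r[X]\subseteq s[Y]$. If $Y=key(s)$, no fact key-equal to the new one is present, since it would be a witness. Otherwise $Y$ misses a key position, and the new fact has a fresh value in its key. Hence the KDs are preserved.

(2) By Lemma 1(1), all members of a class in Definition 5 have witnesses in $B$. These witnesses are key-equal, so they coincide. Sending the filling values to the corresponding values of this common witness gives a homomorphism $S^+\to B$ that fixes $dom(S)$. Since $B$ satisfies the INDs, it extends along the chase to $U(S)$. No value of $dom(D)\setminus dom(S)$ occurs in $U(S)$, so the homomorphism preserves $\varphi$.

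(3) Let $M\supseteq S^+$ be finite and satisfy the INDs; for example, take all facts over a nonempty finite superset of $dom(S^+)$. If $\varphi$ fails in $U(S)$, Fact B lets us choose $M$ falsifying $\varphi$ instead. Apply Lemma 1(2) with $K=S^+$, and note that $\varphi$ is monotone. ∎

**Theorem 1.** For every anchored schema, loosely-sound CQA in the unrestricted setting is in coNP. For well-anchored schemas, the finite setting has the same consistent answers.

*Proof.* By Lemmas 1(1) and 2(1), a subset of $D$ has a consistent superset iff it is coherent. So the loosely-sound repairs are exactly the consistent supersets of maximal coherent subsets of $D$. By Lemma 2(1,2), $t$ is not a consistent answer iff $t\notin q(U(S))$ for some maximal coherent $S\subseteq D$. This condition is in NP: maximality is tested by adding one fact at a time, and Fact A applies to $S^+$. For well-anchored schemas, Lemma 2(3) gives the same characterization in the finite setting. ∎

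### 3.2 Loosely-exact repairs

Two further difficulties arise for the loosely-exact semantics. Whether a deleted fact can be restored now depends on which facts have been inserted. Also, $U(S)$ need not contain any minimal consistent superset of $S$ (see Example 2 below). The next definition isolates the only information about the inserted facts that matters for restoring deleted ones.

**Definition 6.** For a database $B$, let $\Lambda(B)$ be the set of those demands of facts of $D$ that have a witness in $B$.

Let $\Lambda$ be a finite set of demands. A set $N\subseteq D$ is *$\Lambda$-supported* if every demand of a fact of $N$ belongs to $\Lambda$ or has a witness in $N$. A *$\Lambda$-extension* of $S\subseteq D$ is a nonempty $\Lambda$-supported set $N\subseteq D\setminus S$ such that $S\cup N$ is coherent. ∎

If $\Lambda\subseteq\Lambda'$, then every $\Lambda$-extension is a $\Lambda'$-extension.

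**Lemma 3.** Let $\mathcal G$ be well-anchored. Given $D$, $S$ and $\Lambda$, one can decide in polynomial time whether $S$ has a $\Lambda$-extension.

*Proof.* For $f\in D\setminus S$, let $N_f$ be the largest $\Lambda$-supported subset of

$$\{g\in D\setminus S:\ \rho(g)\in cl(S\cup\{f\})\text{ and } S\cup\{f,g\}\text{ is coherent}\}.$$

It is computed by repeatedly discarding facts with an unsupported demand. We show that $S$ has a $\Lambda$-extension containing $f$ iff $f\in N_f$.

Let $N$ be such an extension, and let $N'=\{g\in N:\rho(g)\in cl(S\cup\{f\})\}$. By (2), $N'$ is $\Lambda$-supported. It lies in the displayed set because $S\cup N$ is coherent. Hence $f\in N'\subseteq N_f$.

Conversely, let $f\in N_f$. Choose $N\subseteq N_f$ with exactly one fact from each class of key-equal facts of $N_f$, and with $f\in N$. Then $cl(S\cup N)=cl(S\cup\{f\})$, and therefore $W(S\cup N)=W(S\cup\{f\})$. Distinct facts of $N$ are not key-equal. Any other clash in $S\cup N\cup W(S\cup N)$ would contradict the coherence of $S\cup\{f,g\}$ for some $g\in N$. So $S\cup N$ is coherent.

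It remains to check that $N$ is $\Lambda$-supported. Let $g\in N$ and $d(g)\notin\Lambda$. This demand has a witness $g'\in N_f$; let $g''\in N$ be key-equal to $g'$. If $d$ is an FBK, then $g''$ is a witness too. If $d$ is key-conflicting, then $d(g)$ belongs to $W(S\cup N)$ and is key-equal to $g''$. They do not clash, so again $g''$ is a witness. ∎

**Lemma 4.** Let $\mathcal G$ be well-anchored, let $B$ be consistent, and let $S=B\cap D$. Then $B$ is a loosely-exact repair of $D$ iff

- (a) $S$ has no $\Lambda(B)$-extension, and
- (b) there is no consistent $B'$ with $S\subseteq B'\subsetneq B$.

*Proof.* ($\Leftarrow$) By (1), it suffices to show that every consistent $B'$ with $S\subseteq B'\subseteq B\cup D$ equals $B$. Put $N=(B'\cap D)\setminus S$. The set $S\cup N$ is coherent by Lemma 1(1). Each demand of a fact of $N$ has a witness in $B'\subseteq B\cup N$, so $N$ is $\Lambda(B)$-supported. By (a), $N$ is empty. Thus $B'\subseteq B$, and $B'=B$ by (b).

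($\Rightarrow$) Condition (b) follows from (1). Suppose that $N$ is a $\Lambda(B)$-extension of $S$. Then $M=B\cup N$ satisfies the INDs. Let $K$ consist of $N$ and of the facts of $B$ that are key-equal to no fact of $N$. Since $S\cup N$ is coherent, $K$ contains $S\cup N$ and satisfies the KDs.

Each $\delta\in W(S\cup N)$ has a witness in $M$, by Lemma 1(1). If this witness is not in $K$, then $\delta$ is key-equal to a fact of $N$, and that fact is a witness by coherence. So Lemma 1(2) yields a consistent $B'$ with $S\cup N\subseteq B'\subseteq B\cup N$. As $N$ is nonempty and disjoint from $B$, (1) shows that $B$ is not a repair. ∎

We can now prove the main upper bound.

**Theorem 2.** Let $\mathcal G$ be well-anchored. The following are equivalent.

1. $t\notin q(B)$ for some loosely-exact repair $B$ of $D$.
2. There is a coherent $S\subseteq D$ such that $t\notin q(U(S))$ and $S$ has no $\Lambda(U(S))$-extension.
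3. $t\notin q(B)$ for some finite loosely-exact repair $B$ of $D$.

Consequently, loosely-exact CQA is in coNP, and its answers are the same in both settings.

*Proof.* ($1\Rightarrow2$) The set $S=B\cap D$ is coherent by Lemma 1(1). The existence of a witness of a given demand is a Boolean conjunctive query with constants. So Lemma 2(2) gives $\Lambda(U(S))\subseteq\Lambda(B)$, as well as $t\notin q(U(S))$. By Lemma 4, $S$ has no $\Lambda(B)$-extension, and hence no $\Lambda(U(S))$-extension.

($2\Rightarrow3$) Let $\varphi$ be the disjunction of $q(t)$ and of the queries "$\delta$ has a witness", where $\delta$ ranges over the demands of facts of $D$ that are not in $\Lambda(U(S))$. Then $\varphi$ fails in $U(S)$. By Lemma 2(3), it fails in a finite consistent superset of $S$. Inside that superset, choose an inclusion-minimal consistent $B\supseteq S$. Since $\varphi$ also fails in $B$, we have $t\notin q(B)$ and $\Lambda(B)\subseteq\Lambda(U(S))$. In particular, $S$ has no $\Lambda(B)$-extension.

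If $(B\cap D)\setminus S$ were nonempty, it would be such an extension: its demands lie in $\Lambda(B)$, and $B\cap D$ is coherent. Hence $B\cap D=S$, and $B$ is a repair by Lemma 4.

($3\Rightarrow1$) This is immediate.

Finally, condition 2 is in NP. After guessing $S$, we test $t\notin q(U(S))$ and compute $\Lambda(U(S))$ by Fact A, using one fixed query for each IND. We then apply Lemma 3. ∎

Note that $\varphi$ depends on $D$, and the finite repair built from it may be large. The algorithm never constructs that repair.

**Corollary 1.** For a fixed well-anchored schema, one can check in polynomial time whether a finite database $B$ is a loosely-exact repair of $D$.

*Proof.* Test consistency, and test condition (a) of Lemma 4 by Lemma 3. Condition (b) fails iff, for some $g\in B\setminus D$, the largest subset of $B\setminus\{g\}$ satisfying the INDs contains $B\cap D$. That subset is found by repeatedly deleting facts with an unwitnessed demand. ∎

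**Corollary 2.** Under KDs and SFSKs, CQA is coNP-complete for both semantics and in both settings. If $\Gamma$ is $\mathbb Z$ or $\mathbb Q$ with the usual order and binary encoding, this also holds for queries with comparison atoms.

*Proof.* The first claim follows from Proposition 1 and Theorems 1 and 2.

For the second, let $B$ be a repair with $t\notin q(B)$, let $S=B\cap D$, and put $B_0=\{g\in B:\rho(g)\in cl(S)\}$. This database contains $S$ and is consistent by (2). All key positions are rigid, so $|B_0|\le|cl(S)|=O(|D|)$. If $B$ is loosely-exact, then $B_0=B$. If $B$ is loosely-sound, so is $B_0$, and $t\notin q(B_0)$ by monotonicity.

An order-preserving renaming that fixes $dom(D)$ gives all values of $B_0$ polynomial length, and preserves these properties. So $B_0$ can be guessed. It is then verified by Corollary 1 or by the description of loosely-sound repairs in the proof of Theorem 1. ∎

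## 4 Undecidability and the classification of elementary classes

We reduce from word problems of groups. The least expected case is that of NKC INDs with infinite repairs. It rests on the following phenomenon.

**Example 2.** Take a unary relation $V(x)$, a relation $E(x,z,\ell,r)$ with key $\{x,z\}$, and the safe NKC INDs

$$V[x]\subseteq E[x],\qquad E[x,z]\subseteq E[x,\ell],\qquad E[x,z]\subseteq E[x,r].$$

The chase of $\{V(a)\}$ adds an infinite binary tree of $E$-facts. Every complete subtree, together with $V(a)$, is again consistent. Hence the chase contains no minimal consistent superset of $\{V(a)\}$. ∎

Such a tree can occur in a loosely-exact repair only if some other fact demands its root. We will use this to enforce inclusions that are not declared in the schema.

### 4.1 Encoding group actions

We fix a finitely presented group $H$, depending on the setting.

- In the unrestricted setting, $H$ has an unsolvable word problem (Novikov 1955; Boone 1959). All its quotients are called *admissible*.
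- In the finite setting, $H$ is such that no algorithm decides whether a word has trivial image in every finite quotient (Slobodskoi 1981; stated in this form by Bridson and Wilton 2015, Theorem 2.1). Only its finite quotients are called *admissible*.

Call a word *nontrivial* if its image in some admissible quotient is not the identity. In both settings, nontriviality is undecidable.

We present $H$ as a monoid over a finite alphabet $A$, with a finite set $\Delta$ of relations $ab=c$. Here $a,b\in A$, $c\in\bar A=A\cup\{e\}$ and $c\ne a$, where the new symbol $e$ stands for the identity. To obtain this form, add inverse letters and their relators, and pad all relators to length at least two. Then split a relator $a_1\cdots a_k$ with $k>2$ into $a_1a_2=c_2,\ c_2a_3=c_3,\dots,\ c_{k-1}a_k=e$, using new letters $c_i$.

**Definition 7.** A *row* is a tuple indexed by $\bar A$. A set $T$ of rows is an *action table* if

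- (T1) distinct rows differ at $e$;
- (T2) $T[a]\subseteq T[e]$ for all $a\in A$;
- (T3) $T[a,c]\subseteq T[e,b]$ for all $ab=c$ in $\Delta$.

For a nonempty word $w=b_1\cdots b_m$, a *$w$-path* is a set $\Pi=\{u_1,\dots,u_m\}$ of not necessarily distinct rows that satisfies (T1), with $u_{i+1}[e]=u_i[b_i]$ for $i<m$ and $u_m[b_m]\neq u_1[e]$. ∎

The *Cayley table* of a quotient $H'$ of $H$ consists of the rows $(ga)_{a\in\bar A}$ for $g\in H'$. It is an action table. Up to renaming of values there are finitely many $w$-paths, and they can be listed from $w$.

**Lemma 5.** If $w$ is nontrivial, then the Cayley table of some admissible quotient contains a $w$-path. Conversely, if some action table (a finite one, in the finite setting) contains a $w$-path, then $w$ is nontrivial.

*Proof.* For the first claim, take an admissible quotient in which $w\ne1$, and let $u_i$ be the row of $b_1\cdots b_{i-1}$.

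For the second, let $T$ be the table, and put $u[e]\cdot a=u[a]$ for $u\in T$. By (T1) and (T2), this defines an action of $A^*$ on $T[e]$. By (T3), it respects $\Delta$, so it is an action of $H$. The word $w$ moves $u_1[e]$. Hence $w\neq1$ in the image of $H$ in the symmetric group of $T[e]$, and this image is finite if $T$ is. ∎

We now define four schemas. Each has relations $P(\bar A)$, $I(0,\bar A)$ and $Z(0,\bar A)$, where $0$ is an additional position, and the IND

$$I[\bar A]\subseteq P[\bar A].$$

The key of $Z$ is $\{0\}$. Whenever no key is specified, it consists of all positions. Below, INDs mentioning $c$ are included for each $ab=c$ in $\Delta$, and the others for all $a,b\in A$.

**Schemas $\mathcal G_1$ and $\mathcal G_2$.** Both add a relation $Q(\bar A)$ with key $\{e\}$, and the INDs

$$I[0,\bar A]\subseteq Z[0,\bar A],\quad P[\bar A]\subseteq Q[\bar A],\quad P[a]\subseteq Q[e],\quad P[a,c]\subseteq Q[e,b].$$

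So far all INDs are SFSKs. The schema $\mathcal G_1$ also has the FK $Q[\bar A]\subseteq P[\bar A]$. The schema $\mathcal G_2$ has instead the safe FBK $Q[e]\subseteq P[e]$.

**Schema $\mathcal G_3$.** It adds a relation $C(0,\bar A)$ with key $\{0\}$, and the INDs

$$I[\bar A]\subseteq Z[\bar A],\qquad P[a]\subseteq P[e],\qquad P[a,c]\subseteq P[e,b],$$

$$P[\bar A]\subseteq C[\bar A],\qquad C[0]\subseteq P[e].$$

**Schema $\mathcal G_4$.** For each $b\in A$, it adds relations $O_b(x,y,z)$ and $E_b(x,y,z,\ell,r)$, both with key $\{x,y,z\}$. Its further INDs are

$$I[\bar A]\subseteq Z[\bar A],\qquad P[a]\subseteq P[e],$$

$$P[e,b]\subseteq O_b[x,y],\qquad O_b[x,y,z]\subseteq E_b[x,y,z], \tag{3}$$

$$P[a,c]\subseteq E_b[x,y], \tag{4}$$

$$E_b[x,y,z]\subseteq E_b[x,y,\ell],\qquad E_b[x,y,z]\subseteq E_b[x,y,r]. \tag{5}$$

All INDs of $\mathcal G_3$ and $\mathcal G_4$ are safe and NKC.

**Queries and data.** Let $q_1=q_2=q_3=\exists v\,Z(v,\dots,v)$. Let $q_4$ be the disjunction of $q_1$ and, for all $b\in A$, the existential closure of

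$$E_b(x,y,z,\ell,r)\wedge E_b(x,y,\ell,\ell_1,r_1)\wedge E_b(x,y,r,\ell_2,r_2).$$

Given a $w$-path $\Pi$, choose distinct new values $k_u$ for $u\in\Pi$, and put

$$J_\Pi=\{I(k_u,u):u\in\Pi\},\qquad D_\Pi=J_\Pi\cup\{Z(k_u,\dots,k_u):u\in\Pi\}.$$

We call the $Z$-facts of $D_\Pi$ *markers*. We write $P^B$ for the set of rows stored in $P$ by a database $B$.

### 4.2 Correctness of the encoding

**Lemma 6.** Let $B$ be consistent for $\mathcal G_1$ or $\mathcal G_2$, or let it be finite and consistent for $\mathcal G_3$. Then $P^B$ is an action table.

*Proof.* For $\mathcal G_1$ we have $P^B=Q^B$ directly. For $\mathcal G_2$, each row of $Q^B$ agrees at $e$ with a row of $P^B\subseteq Q^B$, and equals it by the key of $Q$. So again $P^B=Q^B$. In both cases the constraints then state (T1)–(T3).

For $\mathcal G_3$, conditions (T2) and (T3) are among the INDs. Moreover,

$$|P^B|\le|C^B|=|C^B[0]|\le|P^B[e]|,$$

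which gives (T1) since $B$ is finite. ∎

**Lemma 7.** Let $1\le i\le4$, and let $B$ be a loosely-exact repair of $D_\Pi$ for $\mathcal G_i$ that falsifies $q_i$. Then the $I$-facts of $B$ are exactly those of $J_\Pi$. In particular, $\Pi\subseteq P^B$.

*Proof.* No IND enters $I$, so an inserted $I$-fact could be deleted. Hence all $I$-facts of $B$ lie in $J_\Pi$.

Suppose that there are fewer than $|\Pi|$ of them. For each, choose one witness in $B$ of its demand on $Z$. Some $k_u$ is not the key of any chosen witness. Delete from $B$ the $Z$-fact with key $k_u$, if there is one, and add the marker with key $k_u$. No IND leaves $Z$, so the result is consistent. Since $q_i$ fails, $B$ contains no marker. So the added fact is new, and the deleted one is not in $D_\Pi$. The symmetric difference with $D_\Pi$ has strictly decreased, a contradiction. ∎

**Lemma 8.** Let $B$ be a loosely-exact repair of $D_\Pi$ for $\mathcal G_4$ that falsifies $q_4$. Then $P^B$ is an action table.

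*Proof.* The database $D_\Pi$ has no facts of $P$, $O_b$ or $E_b$. So no nonempty set of such facts can be deleted from $B$ without losing consistency. Condition (T2) is among the INDs.

*(T1).* Suppose that two distinct rows of $P^B$ agree at $e$. Since $\Pi$ satisfies (T1), one of them is not in $\Pi$. Delete it. By Lemma 7, the IND $I[\bar A]\subseteq P[\bar A]$ still holds. The only other INDs entering $P$ are the $P[a]\subseteq P[e]$, and the set $P^B[e]$ is unchanged. So consistency is preserved, a contradiction.

*(T3).* Suppose that $ab=c$ is in $\Delta$ and $(\alpha,\beta)\in P^B[a,c]\setminus P^B[e,b]$. Let $V$ be the set of values $z$ such that $B$ contains a fact $E_b(\alpha,\beta,z,\ell,r)$. By (4), $V$ is nonempty. By the key of $E_b$, this fact is determined by $z$; write $\ell(z)$ and $r(z)$ for its last two values.

Since $q_4$ fails, the conditions $\ell(z)\in V$ and $r(z)\in V$ never hold together. If one of them holds, call the corresponding value the *parent* $p(z)$, and call $z$ a *child* of $p(z)$.

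Fix $v\in V$. By (5), there are $z_1,z_2\in V$ with $\ell(z_1)=v=r(z_2)$. They are distinct children of $v$, by the previous paragraph. We claim that $v$ cannot be reached from both $z_1$ and $z_2$ by passing to a child zero or more times. Otherwise $z_j=p^{n_j}(v)$ and $p^{n_j+1}(v)=v$ for some $n_1,n_2\ge0$. The iterates of $v$ under $p$ then form a cycle containing $z_1$ and $z_2$. The map $p$ is injective on this cycle, and $p(z_1)=p(z_2)$, so $z_1=z_2$. This proves the claim.

Let $V'$ be the set of values reachable from a $z_j$ from which $v$ is not reachable. It is a nonempty proper subset of $V$, closed under taking children. Delete from $B$ all facts $O_b(\alpha,\beta,z)$, and all facts $E_b(\alpha,\beta,z,\ell,r)$ with $z\notin V'$. Only (3)–(5) could be affected, and they still hold:

- (3) holds because $(\alpha,\beta)\notin P^B[e,b]$ and no $O_b$-fact for $(\alpha,\beta)$ remains;
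- (4) holds because $V'$ is nonempty;
- (5) holds because $V'$ is closed under taking children.

At least one fact was deleted, a contradiction. ∎

Repairs and the queries $q_i$ are invariant under injective renaming of values. In the next lemma we may therefore assume that $\Gamma$ contains, as distinct values, the elements of the group, the $k_u$, all binary strings, and a further value $*$.

**Lemma 9.** Let the $w$-path $\Pi$ be contained in the Cayley table $T$ of a quotient of $H$, and let $1\le i\le4$. Then $D_\Pi$ has a loosely-exact repair for $\mathcal G_i$ that contains $J_\Pi$ and falsifies $q_i$. If $T$ is finite and $i\le3$, this repair is finite.

*Proof.* Let $B$ contain $J_\Pi$, the facts $Z(k_u,u)$ for $u\in\Pi$, and the facts $P(u)$ for $u\in T$. In addition, for each $u\in T$, let it contain:

- $Q(u)$, if $i\in\{1,2\}$;
- $C(u[e],u)$, if $i=3$;
- if $i=4$, for each $b\in A$ and each binary string $\sigma$, writing $(\alpha,\beta)=(u[e],u[b])$ and $\varepsilon$ for the empty string, the facts

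$$O_b(\alpha,\beta,\varepsilon),\quad E_b(\alpha,\beta,\varepsilon,*,*),\quad E_b(\alpha,\beta,\sigma0,\sigma,*),\quad E_b(\alpha,\beta,\sigma1,*,\sigma).$$

The keys of $Q$ and $C$ hold by (T1). The INDs with left-hand side $P[a]$ or $P[a,c]$ hold by (T2) and (T3). All other constraints hold by construction, so $B$ is consistent. No $Z$-fact of $B$ has all its values equal. Every $E_b$-fact has $*$ at $\ell$ or at $r$, and none has $*$ at $z$. Thus $q_i$ fails.

We have $B\cap D_\Pi=J_\Pi$. Let $B'$ be consistent with $J_\Pi\subseteq B'\subseteq B\cup D_\Pi$. For every IND other than (4), each demand of a fact of $B$ has exactly one witness in $B\cup D_\Pi$. Following these demands from $J_\Pi$ shows in turn that $B'$ contains:

- the facts $Z(k_u,u)$ and $P(u)$ for $u\in\Pi$;
- all $P$-facts of $B$, because the row of $g$ forces the row of $ga$ (through $Q$, if $i\le2$), and $A$ generates the group as a monoid;
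- all remaining facts of $B$, which are forced by the $P$-facts.

So $B\subseteq B'$. The key of $Z$ now excludes all markers from $B'$, and hence $B'=B$. By (1), $B$ is a repair. ∎

**Theorem 3.** In each of the following cases, CQA is undecidable for some fixed schema and query.

1. KDs, SFSKs and one FK, under either semantics and in either setting.
2. KDs, SFSKs and one safe FBK, under either semantics and in either setting.
3. KDs and safe NKC INDs, under either semantics, in the finite setting.
4. KDs and safe NKC INDs, under the loosely-exact semantics, in the unrestricted setting.

*Proof.* In case $i$ we use the schema $\mathcal G_i$, built from the group $H$ of the relevant setting. Let $w$ be a nonempty word.

*Loosely-exact semantics.* We claim that $w$ is nontrivial iff, for some $w$-path $\Pi$, some repair of $D_\Pi$ falsifies $q_i$. The forward direction follows from Lemmas 5 and 9. Conversely, such a repair $B$ has $\Pi\subseteq P^B$ by Lemma 7, and $P^B$ is an action table by Lemma 6 or Lemma 8. So $w$ is nontrivial by Lemma 5.

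*Loosely-sound semantics* ($i\le3$). By Lemmas 5, 6 and 9, $w$ is nontrivial iff some $J_\Pi$ has a consistent superset (a finite one, in the finite setting). Take $J_\Pi$ as the input database. It has a loosely-sound repair, because it is finite and the empty database is consistent. If it has a consistent superset, then every repair contains it; otherwise no repair does. So it has a consistent superset iff all the tuples $(k_u,u)$ are consistent answers to the atomic query $I(\bar x)$.

Under either semantics, finitely many calls to an algorithm for CQA would decide whether $w$ is nontrivial. ∎

### 4.3 The classification

**Theorem 4.** Let $\mathcal C$ be an elementary class. Consider CQA for schemas with KDs and INDs from $\mathcal C$, and for unions of conjunctive queries without comparisons.

1. If $\mathcal C\subseteq$ SFSK or $\mathcal C\subseteq$ FBK, then CQA is coNP-complete under both semantics and in both settings.
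2. If $\mathcal C\subseteq$ NKC and $\mathcal C\not\subseteq$ FBK, then CQA is coNP-complete under the loosely-sound semantics in the unrestricted setting. It is undecidable in the other three combinations.
3. In all remaining cases, CQA is undecidable under both semantics and in both settings.

*Proof.* The upper bounds follow from Proposition 1 and Theorems 1 and 2.

Every IND is an FSK or is NKC. Also, FBK $\subseteq$ NKC and FSK $\cap$ NKC $=$ FSK $\cap$ FBK $=$ FK. Passing to disjunctive normal form, $\mathcal C$ is therefore a union of some of eight classes: FK, FSK, FBK, NKC, and their safe versions.

In case 2, neither FSK nor SFSK occurs in this union. Since $\mathcal C\not\subseteq$ FBK, either NKC or safe NKC occurs. So Theorem 3(3,4) applies.

In case 3, $\mathcal C\not\subseteq$ NKC. So FSK or SFSK occurs, and $\mathcal C\supseteq$ SFSK. Since $\mathcal C\not\subseteq$ SFSK, some class other than SFSK and safe FK also occurs. Each of the six other classes contains all FKs or all safe FBKs. So Theorem 3(1) or 3(2) applies. ∎

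Thus SFSK and FBK are the only two maximal elementary classes for which loosely-exact CQA is decidable.

## 5 Related work and concluding remarks

The closest work is that of Manna et al. (2013). Their $\Pi_2^p$ procedure guesses a repair inside a database of polynomial size, and calls a coNP oracle to check it. The SFSKs are weakly acyclic, and ten Cate et al. (2012) obtain a $\Pi_2^p$ bound for symmetric-difference repairs under all weakly acyclic tuple-generating dependencies with equality-generating dependencies. Arming et al. (2016) chart repair checking and CQA for many further constraint languages. Theorem 2 removes the oracle for well-anchored schemas, and needs no acyclicity. Hannula and Wijsen (2022) study symmetric-difference repairs under primary keys and unary foreign keys. They characterize first-order rewritability for self-join-free queries, when the foreign keys are about the query. Theorem 2 complements this with a coNP bound for composite foreign keys and arbitrary unions of conjunctive queries.

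For the loosely-sound semantics, the coNP bound for NKC INDs is due to Calì et al. (2003), and the chase argument of Lemma 2(1) extends theirs. Guessing a maximal satisfiable subset of the data is standard; see ten Cate et al. (2015) for weakly acyclic constraints. That method already gives the loosely-sound bound for SFSKs without comparisons. The new part of Theorem 1 is therefore its common generalization of the two classes. Other conditions limiting the interaction of keys and existential rules are studied by Calì et al. (2012).

Several tools come from earlier work. Affected positions were introduced by Calì et al. (2013). Chomicki and Marcinkowski (2005) exploit the fact that keeping one fact per key preserves foreign keys, and they repair INDs by iterated deletion. Lemmas 1 and 3 adapt both ideas. Rosati (2011) proved finite controllability of open-world query answering for INDs, and for keys with foreign keys. Theorem 2 applies the former to a data-dependent query, so that the finite model restores no further deleted facts.

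Encodings of word problems by dependencies go back to Mitchell (1983) and Chandra and Vardi (1985). The counting argument in $\mathcal G_3$ is of the kind used by Cosmadakis et al. (1990). Rosati (2011) already showed that finite open-world query answering is undecidable for keys and NKC INDs; Theorem 3(3) is a variant with a fixed schema and safe INDs. Theorem 3(4) has a different cause. There, open-world query answering is decidable, and undecidability comes from the minimality of repairs.

Manna et al. (2013, Table 1), citing Calì et al. (2003), list loosely-exact CQA under KDs and NKC INDs as $\Pi_2^p$-complete. Under Definition 1, Theorem 3(3,4) shows that the membership part of this entry fails in both settings. We take the statement from that table and have not traced which step of the original argument is affected. Example 2 shows why the chase cannot stand in for a minimal repair. For foreign keys, Theorem 2 establishes decidability independently of that entry.

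Theorem 4 concerns classes of schemas, so individual schemas in an undecidable class can still be decidable, as Example 1 shows. A classification of individual schemas, and the combined complexity for well-anchored schemas, are left open.
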